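# A Fourth-Root Law for Genealogical Searching

Claude

*Autonomous unpublished manuscript*

***Abstract*— In iterated learning, a language passes through a lineage of Bayesian speakers. The *depth* of the lineage is the number of generations it takes to forget the ancestor. We determine its worst-case order when the priors agree within a factor $1+\varepsilon\le2$ with a reference prior that gives every hypothesis probability at least $1/n$ and induces a spectral gap of at least $\gamma$. For small $\gamma$ and $n\ge\gamma^{-2}$, the depth is $\Theta(\gamma^{-1}\ln n)$ if $\varepsilon$ is below a small multiple of $\gamma^{1/4}$, and $n^{\Theta(\varepsilon^2/\sqrt\gamma)}$ if $\varepsilon$ is above a large multiple. The latter is attained by cycling through three nearly uniform priors, each of which gives logarithmic depth on its own.**

## I. INTRODUCTION

Let $\mathcal H$ be a finite set of hypotheses, where each $x\in\mathcal H$ specifies a distribution $\mathbb P[d|x]$ over a finite set of data. For $k\ge0$, speaker $k$ hears data from speaker $k+1$, updates a prior $\mathfrak p_k$, and draws a hypothesis from the posterior. The transition matrix is

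$$K_k(x,y)=\sum_d \mathbb P[d|x]\,\frac{\mathbb P[d|y]\,\mathfrak p_k(y)}{\sum_z\mathbb P[d|z]\,\mathfrak p_k(z)}. \tag{1}$$

A language $a_t$, which is a probability row vector over $\mathcal H$, thus reaches speaker $0$ as $a_t\Pi_t$, where $\Pi_t=K_{t-1}\cdots K_0$. This is the linguistic case of the *genealogical searching* of Chazelle and Karntikoon [2]. Given $0<\rho\le1$, the *depth* $\mathbb D_\rho$ is the least $t$ such that $\|(a_t-\bar a_t)\Pi_t\|_1\le\rho$ for every language $\bar a_t$.

Let $\tau_t$ be the coefficient of ergodicity of $\Pi_t$, that is, the largest total variation distance between two of its rows. Whatever $a_t$ may be,

$$\tau_t\le\max_{\bar a_t}\|(a_t-\bar a_t)\Pi_t\|_1\le2\tau_t. \tag{2}$$

Theorem 3.1 of [2] states that $\mathbb D_\rho\le\log_{1/\Delta}(4/\rho)$, where $\Delta$ is the largest total variation distance between two hypotheses. This bound allows arbitrary positive priors, but it is infinite as soon as two hypotheses have disjoint supports. When all speakers share one prior, a spectral gap gives a bound logarithmic in $|\mathcal H|$ even in that case. We ask how much disagreement among the priors this improvement can survive.

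Fix a reference prior $\mu$ and let $P$ be the matrix (1) that it defines. This matrix is reversible and positive semidefinite with respect to $\mu$. For $n\ge2$, $0<\gamma\le1$ and $0\le\varepsilon\le1$, a lineage has *type* $(n,\gamma,\varepsilon)$ if:

- $\min\mu\ge1/n$;
- the second eigenvalue of $P$ is at most $1-\gamma$;
- each $\mathfrak p_k$ is proportional to $w_k\mu$, for some function $1\le w_k\le1+\varepsilon$.

**Theorem 1.1.** *Let $\gamma\le1/144$ and $n\ge\gamma^{-2}$. The largest value of $\mathbb D_{1/2}$ over all lineages of type $(n,\gamma,\varepsilon)$ is*

$$\begin{cases}\Theta(\gamma^{-1}\ln n)&\textit{if }\ \varepsilon\le\gamma^{1/4}/4,\\[2pt] n^{\Theta(\varepsilon^2/\sqrt\gamma)}&\textit{if }\ 40\gamma^{1/4}\le\varepsilon\le1.\end{cases}$$

*The implied constants are absolute, and the lower bounds hold with $\mu$ uniform.*

The proof has three parts.

1) Ratchets: Three priors, used in rotation, push the language steadily in one direction. This gives the lower bound above the threshold. It also gives depth $\Omega(e^{c\varepsilon^4N})$ in a model with $N$ binary parameters, and examples where the bound of [2] is essentially attained although each prior alone forgets quickly (Section II).
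2) Below the threshold: A Lyapunov function shows that the depth remains logarithmic up to $\varepsilon=\gamma^{1/4}/4$ (Section III).
3) Above the threshold: No class of hypotheses and no schedule of priors can beat the exponent $\varepsilon^2/\sqrt\gamma$ by more than a constant factor (Section IV).

### Discussion

With a common prior, iterated learning is a Gibbs sampler [3]. Rafferty, Griffiths and Klein [11] showed that learners of $N$ binary parameters lose their ancestor in $O(N\log N)$ generations. Navarro et al. [10] showed that heterogeneous priors can distort the outcome of the process.

Our question is also an instance of one raised by Saloff-Coste and Zúñiga [13, Problem 4.1]: how fast does an inhomogeneous chain forget its start if its kernels and their stationary measures are perturbations of fixed ones? The main positive results assume a common stationary measure, monotone weights [9], or a stability property of the unknown laws of the chain [13]. The closest negative results are on paths. Huang and Kumagai [5] made a walk ballistic by moving a periodic pattern of conductances, and Huang [4] obtained a forgetting time exponential in the length of the path. We borrow their moving pattern, a device known in physics as a traveling-potential ratchet [12].

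What is new here, to our knowledge, is the threshold $\gamma^{1/4}$ and the exponent $\varepsilon^2/\sqrt\gamma$, each with matching upper and lower bounds, together with their realization by changes of prior alone. The upper bounds hold for general perturbed chains satisfying (5) below. For comparison, classical bounds on the stationary law of a perturbed chain tolerate errors of order $\gamma$, and recent ones for Gibbs samplers reach about $\sqrt\gamma$ [7].

The fourth root has a simple explanation. No single prior creates a net drift over long distances, so the drift comes from the interaction of successive priors and has order $\varepsilon^2$. It competes with a restoring drift that can be as weak as $\sqrt\gamma$.

Our use of small powers of a positive solution in Section IV goes back to Moser [8]. We quote two outside results: Cheeger's inequality and a maximal regularity theorem of Blunck [1].

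## II. RATCHETS

### A. The Model

In this section, $\mu$ is uniform, each learner hears one sentence, and each hypothesis has an integer *level*. Speaker $k$ sets $w_k=1+\varepsilon$ on the levels $i$ with $|i|+k\equiv0\pmod3$, and $w_k=1$ elsewhere. There are three priors, and the favored levels move away from $0$ as the generations pass.

Suppose that a learner at level $i>0$ were to pick $j=i\pm1$ with a fair coin, and then choose between $i$ and $j$ in proportion to $w_k$. With $b=\varepsilon/(8+4\varepsilon)$ and $z=(i+k)\bmod3$, the probabilities of moving would be

$$\begin{array}{c|ccc}&z=0&z=1&z=2\\\hline \text{down}&\frac14-b&\frac14+b&\frac14\\ \text{up}&\frac14-b&\frac14&\frac14+b\end{array} \tag{3}$$

We use two classes that approximate this behavior.

*1) Binary parameters:* Let $\mathcal H=\{0,1\}^N$, with $N$ even. A sentence is the speaker's string with one uniformly chosen coordinate blanked out. The level of a string is its number of ones minus $N/2$. The matrix $P$ is the lazy walk on the cube, so the type is $(2^N,1/N,\varepsilon)$.

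*2) The pyramid:* Given $\gamma\le1/144$ and $n\ge\gamma^{-2}$, put

$$s=12\sqrt\gamma,\qquad L=\Big\lceil\frac{\ln n}{4s}\Big\rceil,\qquad m_0=\lceil1/s\rceil,\qquad m_{j+1}=\lceil(1+s)m_j\rceil .$$

For $|i|\le L$, level $i$ contains $N_i=m_{L-|i|}$ hypotheses. Each of them utters the sentences $i-\frac12$ and $i+\frac12$ with equal probability. (We make these hypotheses distinct at the end of the proof.)

In both classes, the level $Z_k$ of speaker $k$ is a Markov chain, run in order of decreasing $k$. Its steps lie in $\{-1,0,1\}$, and its transitions are symmetric under $i\mapsto-i$.

### B. Bounding the Depth from Below

**Theorem 2.1.** *For $N$ binary parameters, $N$ even, the three priors give $\tau_t\ge3/5$ for all $t\le t_*:=\frac1{10}\exp(\varepsilon^4N/200000)$. In particular, $\mathbb D_{1/2}>t_*$.*

**Theorem 2.2.** *Let $\gamma\le1/144$ and $n\ge\gamma^{-2}$. The pyramid has type $(n,\gamma,\varepsilon)$. If $40\gamma^{1/4}\le\varepsilon\le1$, then $\mathbb D_{1/2}\ge n^{\Omega(\varepsilon^2/\sqrt\gamma)}$. If $\varepsilon=0$, then $\mathbb D_{1/2}=\Omega(\gamma^{-1}\ln n)$.*

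Both results rest on one drift computation.

**Lemma 2.3.** *Let $L\ge1$ be a level. Suppose that, for $0<i<L$, the probabilities of moving down and up from level $i$ are within $\varepsilon^2/500$ of (3). Then $\tau_t\ge3/5$ for all $t\le\frac1{10}e^{\varepsilon^2L/400}$.*

*Proof.* Define $Y_k=Z_k+\varphi_{Z_k+k-1}$, where the subscript is read modulo 3 and

$$\varphi_0=0,\qquad\varphi_1=-\frac{8b(3+4b)}{21-16b^2},\qquad\varphi_2=\frac{4b(3-4b)}{21-16b^2}.$$

Since $\varepsilon/12\le b\le1/12$, we have $|\varphi_z|\le1/8$; hence $|Y_k-Y_{k+1}|\le5/4$. Under (3), the expectation of $Y_k-Y_{k+1}$ given $Z_{k+1}=i$ is

$$\begin{cases}(\frac12+2b)\varphi_2+(\frac14-b)\varphi_1&\text{if }z=0,\\ -b+(\frac14+b)\varphi_2-\frac34\varphi_1&\text{if }z=1,\\ b-(\frac34-b)\varphi_2+(\frac12-b)\varphi_1&\text{if }z=2.\end{cases}$$

All three expressions equal $32b^2/(21-16b^2)\ge\varepsilon^2/100$. The allowed deviations from (3) change the expectation by at most $2\cdot\frac54\cdot\varepsilon^2/500$. It is therefore at least $2\kappa$, where $\kappa=\varepsilon^2/400$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we find that, for $0<i<L$,

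$$\mathbb E\big[e^{-\kappa(Y_k-Y_{k+1})}\,\big|\,Z_{k+1}=i\big]\le1-2\kappa^2+\tfrac{25}{16}\kappa^2\le1. \tag{4}$$

By optional stopping, a walk at level $L-1$ reaches $0$ before $L$ with probability at most $e^{-\kappa(L-5/4)}\le2e^{-\kappa L}$.

Now start at $Z_t=L$ and take a union bound over the times at which the walk may step from $L$ to $L-1$. It visits $0$ with probability at most $2te^{-\kappa L}\le1/5$. Thus $Z_0>0$ with probability at least $4/5$. From $Z_t=-L$, by symmetry, this event has probability at most $1/5$. □

*Proof of Theorem 2.1.* At level $i$, the blank hides a one with probability $\frac12+\frac iN$. The learner then chooses between the two consistent strings in proportion to $w_k$. The deviation from (3) is thus at most $i/N$. Apply Lemma 2.3 with $L=\lfloor\varepsilon^2N/500\rfloor+1\le N/2$, and then (2). □

*Proof of Theorem 2.2.* We first check the type. Since $s\le1$ and $1+s\le m_{j+1}/m_j\le1+2s$,

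$$|\mathcal H|\le\frac{4m_L}s\le\frac{8e^{2sL}}{s^2}\le\frac{e^2\sqrt n}{18\gamma}\le n.$$

The entry $P(x,y)$ depends only on the levels of $x$ and $y$, so $P$ has the same nonzero eigenvalues as its chain of levels. Let $\mu_i$ be the mass of level $i$. For $i\ge1$, the stationary flow from $i$ to $i-1$ is

$$\frac{\mu_i}2\cdot\frac{N_{i-1}}{N_{i-1}+N_i}\ge\frac{\mu_i}4\ge\frac s8\sum_{j\ge i}\mu_j .$$

If a set $A$ of levels avoids $0$, we apply this to its innermost level on each side and see that the flow out of $A$ is at least $s\mu(A)/8$. A set and its complement have the same outflow, so the conductance is at least $s/8$. By Cheeger's inequality [6, Ch. 13], the gap is at least half the square of the conductance, hence at least $s^2/128=9\gamma/8$.

Let $\Lambda(x)=1/(1+e^{-x})$. Speaker $k$ moves from level $i$ to an adjacent level $j$ with probability

$$\tfrac12\,\Lambda\Big(\ln\frac{w_k(j)}{w_k(i)}+\ln\frac{N_j}{N_i}\Big).$$

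Since $\Lambda$ is $\frac14$-Lipschitz and $|\ln(N_j/N_i)|\le2s$, this is within $s/4$ of (3) for $0<i<L$. If $\varepsilon\ge40\gamma^{1/4}$, then $s/4\le\varepsilon^2/500$ and Lemma 2.3 gives

$$\mathbb D_{1/2}>\tfrac1{10}\,n^{\varepsilon^2/(19200\sqrt\gamma)}.$$

In this range, the exponent is at least $1/12$ and $n\ge40^8$. The power of $n$ therefore exceeds 11, and the factor $\frac1{10}$ can be absorbed into the exponent.

Next, let $\varepsilon=0$. Note that $sL\ge(\ln n)/4>2$. Start at level $\lfloor L/2\rfloor$, which is at distance at least $L/3$ from both $0$ and $L$, and stop the walk if it reaches either one. Its drift is at most $s/2$ per step in absolute value. To stop within $t\le L/(100s)$ steps, its martingale part must therefore reach $L/4$ in absolute value. By Chebyshev's inequality, this has probability at most $16t/L^2<1/5$. As before, $\tau_t\ge3/5$; hence $\mathbb D_{1/2}>L/(100s)=\Omega(\gamma^{-1}\ln n)$.

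Finally, to make the hypotheses distinct, let each one utter a private sentence with probability $\alpha>0$. This replaces $K_k$ by $(1-\alpha)K_k+\alpha\mathbb I$. For small $\alpha$, the gap still exceeds $\gamma$, and the finitely many inequalities $\tau_t>1/2$ still hold. □

### C. Can the Total Variation Bound Be Improved?

**Corollary 2.4.** *For any even $N$, $0<\Delta<1$ and $0<\varepsilon\le1$, there are $2^N$ hypotheses with largest total variation distance $\Delta$, and three priors within a factor $1+\varepsilon$ of uniform, with the following properties. Any one of the priors, if shared by all speakers, gives $\mathbb D_\rho=O(N^2+N\ln\frac1\rho)$. Used in rotation, they give*

$$\mathbb D_\rho\ge\min\Big\{t_*,\ \log_{1/\Delta}\frac3{5\rho}\Big\}.$$

*Proof.* In the binary-parameter model, replace the sentence by silence with probability $1-\Delta$. The largest total variation distance becomes $\Delta$, and $K_k$ becomes $\Delta K_k+(1-\Delta)\mathbf 1\mathfrak p_k$. For any sequence of priors, this multiplies $\tau_t$ by $\Delta^t$. The lower bound now follows from Theorem 2.1, and the upper bound from the remark that ends Section III. □

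For fixed $\varepsilon$, the bound of [2] is thus attained, up to the constant inside the logarithm, at depths exponentially larger than those of the individual priors.

## III. BELOW THE THRESHOLD

### A. The Setting

We write $\langle f\rangle$ for the mean of $f$ under $\mu$. From now on, norms, inner products and variances also refer to $\mu$. By (1) and the stationarity of $\mathfrak p_k$ for $K_k$,

$$\frac P{1+\varepsilon}\le K_k\le(1+\varepsilon)P\ \text{ entrywise},\qquad\langle w_kK_kf\rangle=\langle w_kf\rangle\ \text{ for all }f. \tag{5}$$

In particular, $P\le2K_k$ and $|K_k-P|\le\varepsilon\min\{P,K_k\}$. We use nothing else about Bayes' rule. Theorems 3.1 and 4.1 hold for any stochastic matrices satisfying (5) with $1\le w_k\le1+\varepsilon$, provided that $\min\mu\ge1/n$ and that $P$ is $\mu$-reversible and positive semidefinite with gap at least $\gamma$.

The energy of $f$ is

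$$\mathcal E(f)=\langle f,(\mathbb I-P)f\rangle=\tfrac12\sum_{x,y}\mu(x)P(x,y)\big(f(x)-f(y)\big)^2,$$

and it satisfies $\gamma\operatorname{Var}f\le\mathcal E(f)\le\operatorname{Var}f$.

An *orbit* is a sequence of functions with $f_{k+1}=K_kf_k$. Along an orbit, $\min f_k$ cannot decrease and $\max f_k$ cannot increase. Moreover, $\tau_t$ is the largest value of $\max f_t-\min f_t$ over all orbits with $0\le f_0\le1$.

### B. Bounding the Depth from Above

**Theorem 3.1.** *If $\varepsilon\le\gamma^{1/4}/4$, every lineage of type $(n,\gamma,\varepsilon)$ satisfies*

$$\mathbb D_\rho\le\Big\lceil\frac{32}\gamma\ln\frac{9\sqrt n}\rho\Big\rceil .$$

Increasing $\varepsilon$ preserves the type, so we may assume that $\varepsilon=\gamma^{1/4}/4$. We track the variance and the energy together.

**Lemma 3.2.** *Along any orbit, $\Phi_k:=\operatorname{Var}f_k+\mathcal E(f_k)/\sqrt\gamma$ satisfies $\Phi_{k+1}\le\Phi_k-\mathcal E(f_k)/8$.*

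*Proof.* Drop the subscript $k$ and subtract a constant so that $\langle f\rangle=0$. Put $f'=Kf$, $g=f'-f$ and $R=(K-P)f$. Since $K\ge P/2$, the variance of $f$ under a row of $K$ is at least half its variance under the same row of $P$. By (5),

$$\langle w(f^2-f'^2)\rangle=\big\langle w\big(K(f^2)-(Kf)^2\big)\big\rangle\ge\tfrac12\big(\|f\|_2^2-\|Pf\|_2^2\big)\ge\tfrac12\mathcal E(f).$$

Since $f'^2-f^2\ge2fg$ and $0\le w-1\le\varepsilon$, it follows that

$$\operatorname{Var}f'-\operatorname{Var}f\le\langle f'^2-f^2\rangle\le-\tfrac12\mathcal E(f)+2\varepsilon\|f\|_2\|g\|_2. \tag{6}$$

Next, $|R(x)|\le\varepsilon\sum_yP(x,y)|f(y)-f(x)|$; hence $\|R\|_2^2\le2\varepsilon^2\mathcal E(f)$. Using $(\mathbb I-P)f=R-g$, we get

$$\begin{aligned}\mathcal E(f')-\mathcal E(f)&=2\langle R-g,g\rangle+\mathcal E(g)\le2\langle R,g\rangle-\|g\|_2^2\\&\le4\varepsilon^2\mathcal E(f)-\tfrac12\|g\|_2^2.\end{aligned} \tag{7}$$

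Divide (7) by $\sqrt\gamma=16\varepsilon^2$ and add it to (6):

$$\Phi_{k+1}-\Phi_k\le-\tfrac14\mathcal E(f)+2\varepsilon\|f\|_2\|g\|_2-\frac{\|g\|_2^2}{32\varepsilon^2}\le-\tfrac14\mathcal E(f)+32\varepsilon^4\|f\|_2^2.$$

The last term equals $\frac\gamma8\operatorname{Var}f$, which is at most $\frac18\mathcal E(f)$. □

*Proof of Theorem 3.1.* Let $0\le f_0\le1$. Then $\Phi_0\le1/(2\sqrt\gamma)$, so $\sum_k\mathcal E(f_k)\le4/\sqrt\gamma$. Some $k\le1/\gamma$ therefore has $\mathcal E(f_k)\le4\sqrt\gamma$, and hence $\Phi_k\le17/4$.

Since $\Phi\le2\mathcal E/\gamma$, each step multiplies $\Phi$ by at most $1-\gamma/16$. Thus $\operatorname{Var}f_t\le5e^{-\gamma t/16}$ for $t\ge1/\gamma$. As $\max f_t-\min f_t\le2\sqrt{n\operatorname{Var}f_t}$, we obtain $2\tau_t\le9\sqrt n\,e^{-\gamma t/32}$, and the theorem follows from (2). □

*Remark.* Replacing $(P,\mu)$ by $(K_k,w_k\mu)$ at worst halves the energy and doubles the unnormalized variance. For any $\varepsilon\le1$, the lineage in which everyone uses the same prior $\mathfrak p_k$ thus has type $(2n,\gamma/4,0)$, with $\mathfrak p_k$ as reference. Its depth is $O(\gamma^{-1}\ln(n/\rho))$. The long memory of the ratchets is therefore due to the rotation of the priors.

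## IV. ABOVE THE THRESHOLD

We keep the notation of Section III.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $\gamma^{1/4}/4\le\varepsilon\le1$, every lineage of type $(n,\gamma,\varepsilon)$ satisfies*

$$\mathbb D_\rho\le\frac1\gamma\,n^{C\varepsilon^2/\sqrt\gamma}\,\ln\frac2\rho .$$

The proof follows a negative moment $\langle f_k^{-\theta}\rangle$ of a positive orbit, with $\theta$ of order $\sqrt\gamma/\varepsilon^2$. We show that, over a suitable window of time, this moment can at most double. We then show that it must drop by a factor of 4, unless $f_k^{-\theta}$ becomes nearly constant within the window.

### A. How Fast Can a Negative Moment Grow?

We need the following known estimate.

**Fact 4.2** (Maximal regularity). *There is an absolute constant $M\ge1$ such that, for $r\in\{4/3,2\}$ and any functions with $z_{k+1}=Pz_k+F_k$,*

$$\sum_{k<t}\|z_{k+1}-z_k\|_r^r\le M\Big(\|z_0\|_r^r+\sum_{k<t}\|F_k\|_r^r\Big).$$

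Indeed, by Stein [14], an operator $P$ that contracts every $L^r$ and is self-adjoint and positive semidefinite on $L^2$ satisfies $\sup_kk\|P^k-P^{k-1}\|_{r\to r}<\infty$ for $1<r<\infty$. Blunck [1] proved that every positivity-preserving contraction of $L^r$ with this property satisfies the displayed inequality for $z_0=0$, with a constant independent of $t$ and $F$. A nonzero $z_0$ can be treated as a forcing term applied one step earlier. The constant is uniform in $P$, since otherwise the direct sum of a sequence of chains with unbounded constants would contradict these two theorems.

Put $B=3840M$ and fix $0<\theta\le1/2$. Given a positive orbit, define

$$u_k=f_k^{-\theta},\qquad U_k=\langle u_k\rangle,\qquad J_k=K_ku_k-u_{k+1}.$$

By Jensen's inequality, $J_k\ge0$. Write $\mathcal J_t=\sum_{k<t}\langle J_k\rangle$ and $\mathcal V_t=\sum_{k<t}\langle|u_{k+1}-u_k|\rangle$.

**Lemma 4.3.** *If $0<\varepsilon\le1/B$ and $16B^3\varepsilon^4\theta t\le1$, then*

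$$U_t\le2U_0,\qquad\mathcal J_t\le2U_0,\qquad\varepsilon\mathcal V_t\le U_0 .$$

*Proof.* We decompose $u_k$ into bounded layers, estimate each layer, and reassemble them.

*1) Layers.* For $\lambda>0$, let $h_k=\lambda/(\lambda+f_k)$ and $G_k=K_kh_k-h_{k+1}$. Let $d\nu=\frac{\sin\pi\theta}\pi\lambda^{-\theta-1}d\lambda$, and note that $\frac{\sin\pi\theta}\pi\ge\theta/2$. Euler's integral gives

$$u_k=\int_0^\infty h_k\,d\nu,\qquad J_k=\int_0^\infty G_k\,d\nu. \tag{8}$$

Since $1/h_{k+1}=K_k(1/h_k)$, expanding the square shows that

$$G_k(x)=\sum_yK_k(x,y)\frac{(h_k(y)-h_{k+1}(x))^2}{h_k(y)}.$$

As $0<h_k<1$, we have $0\le G_k\le1$. Also, by Cauchy–Schwarz, $R_k:=(K_k-P)h_k$ satisfies

$$|R_k(x)|\le\varepsilon\sum_yK_k(x,y)\,|h_k(y)-h_{k+1}(x)|\le\varepsilon\sqrt{G_k(x)}.$$

Now $h_{k+1}=Ph_k+R_k-G_k$. Write $h_k=z_k+z_k'$, where $z$ starts at $0$ and is forced by $R_k$, while $z'$ starts at $h_0$ and is forced by $-G_k$. Define

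$$\Psi(x)=\min\{x^2/\varepsilon^2,\ |x|^{4/3}\}.$$

This function increases with $|x|$ and satisfies $\Psi(cx)\le c^2\Psi(x)$ for $c\ge1$; hence $\Psi(x+y)\le4(x^2/\varepsilon^2+|y|^{4/3})$. Apply Fact 4.2 to $z$ with $r=2$ and to $z'$ with $r=4/3$. Since $G_k^{4/3}\le G_k$ and $h_0^{4/3}\le h_0$,

$$\sum_{k<t}\langle\Psi(h_{k+1}-h_k)\rangle\le8M\Big(\langle h_0\rangle+\sum_{k<t}\langle G_k\rangle\Big).$$

Let $I_k=\int\Psi(h_{k+1}-h_k)\,d\nu$. By (8),

$$\sum_{k<t}\langle I_k\rangle\le8M(U_0+\mathcal J_t). \tag{9}$$

*2) Reassembly.* We claim that, pointwise,

$$\varepsilon|u_{k+1}-u_k|\le\frac{120}BI_k+2B^3\varepsilon^4\theta\,u_k. \tag{10}$$

At a given point, let $m\le me^\ell$ be the values of $f_k$ and $f_{k+1}$ in increasing order. Then

$$D:=|u_{k+1}-u_k|=\theta m^{-\theta}\int_0^\ell e^{-\theta x}dx\le\theta m^{-\theta}\ell .$$

Substituting $\lambda=me^x$ gives

$$I_k\ge\tfrac12\theta m^{-\theta}\int_{\mathbb R}\Psi\big(\Lambda(x)-\Lambda(x-\ell)\big)e^{-\theta x}dx,$$

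where $\Lambda$ is the logistic function of Section II. Its derivative is at least $1/6$ on $[-1,1]$. There are three cases.

- If $\ell\ge1$, then $\Lambda(x)-\Lambda(x-\ell)\ge1/6$ on $[0,\ell]$. Hence $I_k\ge D/72\ge B\varepsilon D/120$.
- If $(B\varepsilon)^3\le\ell<1$, the same difference is at least $\ell/6$ on $[0,1]$. Hence $I_k\ge\theta m^{-\theta}\Psi(\ell)/120$. Since $\Psi(\ell)/\ell=\min\{\ell/\varepsilon^2,\ell^{1/3}\}\ge B\varepsilon$, we again have $I_k\ge B\varepsilon D/120$.
- If $\ell<(B\varepsilon)^3$, then $m^{-\theta}\le e^{\theta\ell}u_k\le2u_k$. Hence $D\le2\theta(B\varepsilon)^3u_k$.

This proves (10). Summing it and using (9), we find that

$$\varepsilon\mathcal V_t\le\tfrac14(U_0+\mathcal J_t)+2B^3\varepsilon^4\theta\sum_{k<t}U_k. \tag{11}$$

*3) Stationarity.* By (5),

$$\langle J_k\rangle\le\langle w_kJ_k\rangle=\langle w_k(u_k-u_{k+1})\rangle\le U_k-U_{k+1}+\varepsilon\langle|u_{k+1}-u_k|\rangle .$$

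Thus $U_t+\mathcal J_t\le U_0+\varepsilon\mathcal V_t$, and (11) gives

$$U_t+\tfrac34\mathcal J_t\le\tfrac54U_0+2B^3\varepsilon^4\theta\sum_{k<t}U_k .$$

By induction, $U_k\le2U_0$ for $k<t$, so the last term is at most $U_0/4$. This gives the first two bounds of the lemma. The third then follows from (11). □

### B. Bounding the Depth from Above

The Jensen gap $J_k$ controls how much $v_k:=\sqrt{u_k}$ varies, with a gain of a factor $\theta$.

**Lemma 4.4.** *For every positive orbit and every $x$,*

$$\sum_yK_k(x,y)\big(v_{k+1}(x)-v_k(y)\big)_+^2\le\tfrac\theta2J_k(x).$$

*Proof.* Let $q=2/\theta$ and $r=v_k(y)/v_{k+1}(x)$, with $y$ drawn from $K_k(x,\cdot)$. The orbit equation reads $\mathbb E\,r^{-q}=1$. By Taylor's theorem,

$$r^{-q}\ge1-q(r-1)+\tfrac12q^2(1-r)_+^2 .$$

Therefore $q\,\mathbb E(1-r)_+^2\le2\,\mathbb E(r-1)\le\mathbb E(r^2-1)=J_k(x)/u_{k+1}(x)$. □

The lemma compares $v$ at two different times, so it does not bound an energy directly. We remove the mismatch by averaging over a block of consecutive generations.

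**Lemma 4.5.** *Let $\gamma^{1/4}/4\le\varepsilon\le1/B$. There is an integer $t_0=O(\ln n/(\varepsilon^2\sqrt\gamma))$ such that every lineage of type $(n,\gamma,\varepsilon)$ has $\tau_{t_0}\le1-n^{-O(\varepsilon^2/\sqrt\gamma)}$.*

*Proof.* Set

$$Q=\Big\lceil\frac{5\cdot10^4}\varepsilon\Big\rceil,\quad S=\Big\lceil\frac1{\varepsilon\sqrt\gamma}\Big\rceil,\quad T=QS,\quad\theta=\frac1{16B^3\varepsilon^4T},\quad\delta=\tfrac12(4n)^{-1/\theta}.$$

Then $5\cdot10^4\le\varepsilon^2\sqrt\gamma\,T\le2\cdot10^5$. Since $\varepsilon^2/\sqrt\gamma\ge1/16$, it follows that

$$\theta\le\tfrac12,\qquad1/\theta=O(\varepsilon^2/\sqrt\gamma),\qquad\theta/T\le10^{-10}\gamma,\qquad S^{-2}\le\gamma. \tag{12}$$

Take any orbit with $\delta\le f_0\le1-\delta$. Then $1-f_k$ is a positive orbit too, and we denote its moments by $U_k'$.

*1) Choosing a window.* The product $U_kU_k'$ always lies between $1$ and $\delta^{-2\theta}\le64n^2$. Cut time into windows of length $T$. By Lemma 4.3, neither factor can more than double across a window. If one of them falls below a quarter of its value, the product falls below half of its value. Among the first $W=\lceil\log_2(64n^2)\rceil$ windows, there is therefore one across which both factors keep at least a quarter of their values.

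Relabel this window as $[0,T]$. Applying Lemma 4.3 from time $j$, we get

$$U_j\ge U_T/2\ge U_0/8\qquad(0\le j\le T), \tag{13}$$

and likewise for $U'$.

*2) Choosing a block.* Cut the window into $Q$ blocks $[j,j+S)$. By Lemma 4.3, each of the inequalities

$$\sum_{k=j}^{j+S-1}\langle J_k\rangle\le\frac{10U_0}Q,\qquad\sum_{k=j}^{j+S-1}\langle|u_{k+1}-u_k|\rangle\le\frac{5U_0}{\varepsilon Q} \tag{14}$$

fails for fewer than $Q/5$ blocks. The same is true of the orbit $1-f$. Choose a block that satisfies all four inequalities. After exchanging $f$ and $1-f$ if necessary, we may assume that $A=\{f_j\ge1/2\}$ has $\mu(A)\ge1/2$.

*3) Averaging.* Let $\bar v=\frac1S\sum_{k=j}^{j+S-1}v_k$. Since $(v_k-v_j)^2\le|u_k-u_j|$, (14) gives $\|v_k-v_j\|_2^2\le10^{-4}U_0$ for $j\le k\le j+S$. By convexity, the same bound holds for $\|\bar v-v_j\|_2^2$. Moreover,

$$\bar v(x)-\bar v(y)=\frac1S\sum_{k=j}^{j+S-1}\big(v_{k+1}(x)-v_k(y)\big)+\frac{v_j(x)-v_{j+S}(x)}S.$$

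By reversibility, $\mathcal E(\bar v)=\sum_{x,y}\mu(x)P(x,y)(\bar v(x)-\bar v(y))_+^2$. Using convexity, $P\le2K_k$ and Lemma 4.4, and then (12) and (14), we obtain

$$\begin{aligned}\mathcal E(\bar v)&\le\frac{2\theta}S\sum_{k=j}^{j+S-1}\langle J_k\rangle+\frac{2\|v_j-v_{j+S}\|_2^2}{S^2}\\&\le\Big(\frac{20\theta}T+\frac{2\cdot10^{-4}}{S^2}\Big)U_0\le4\cdot10^{-4}\gamma U_0.\end{aligned}$$

The standard deviation of $\bar v$ is thus at most $0.02\sqrt{U_0}$, and that of $v_j$ is at most $0.03\sqrt{U_0}$. By (13), $\operatorname{Var}v_j\le U_j/100$; hence $\langle v_j\rangle^2\ge0.99\,U_j$.

*4) A pointwise bound.* Since $\mu(A)\ge1/2$, some $x\in A$ has $(v_j(x)-\langle v_j\rangle)^2\le U_j/50$. At that point,

$$U_j/2\le u_j(x)\le2^\theta\le2 .$$

It follows that $\max u_j\le nU_j\le4n$, which means that $\min f_j\ge2\delta$.

In the original numbering, $\max f_{t_0}-\min f_{t_0}\le1-3\delta$ at time $t_0=WT$. This holds for every $f_0$ with values in $[\delta,1-\delta]$, so

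$$\tau_{t_0}\le\frac{1-3\delta}{1-2\delta}\le1-\delta.$$

By (12), $\delta\ge n^{-O(\varepsilon^2/\sqrt\gamma)}$. □

*Proof of Theorem 4.1.* We first extend Lemma 4.5 to $1/B<\varepsilon\le1$. Apply it to the constant lineage $K_k=P$, which has type $(n,\gamma/B^4,1/B)$. For some $t_0=O(\ln n/\sqrt\gamma)$ and all $x,x'$, this gives

$$\sum_y\min\{P^{t_0}(x,y),P^{t_0}(x',y)\}\ge n^{-O(1/\sqrt\gamma)}.$$

The actual lineage has $\Pi_{t_0}\ge2^{-t_0}P^{t_0}$. Hence $1-\tau_{t_0}\ge n^{-O(1/\sqrt\gamma)}$, and $1/\sqrt\gamma\le B^2\varepsilon^2/\sqrt\gamma$.

In both ranges of $\varepsilon$, we have $t_0=O(\gamma^{-1}\ln n)$, and the bound applies to any $t_0$ consecutive speakers. The coefficient of ergodicity is submultiplicative, so (2) gives

$$\mathbb D_\rho\le t_0\Big\lceil n^{O(\varepsilon^2/\sqrt\gamma)}\ln\frac2\rho\Big\rceil .$$

Since $n\ge2$ and $\varepsilon^2/\sqrt\gamma\ge1/16$, the constants and the factor $\ln n$ can be absorbed into the power of $n$. □

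Theorem 1.1 follows from Theorems 2.2, 3.1 and 4.1. For its first case, a lineage of type $(n,\gamma,0)$ also has type $(n,\gamma,\varepsilon)$. For its second case, the factor $1/\gamma\le\sqrt n$ is absorbed into the exponent.

## V. CONCLUSIONS

A spectral gap guarantees logarithmic depth for all lineages with nearly common priors only up to a disagreement of order $\gamma^{1/4}$. Beyond that point, and for $n\ge\gamma^{-2}$, three priors in rotation are as bad as any schedule, up to a constant factor in the exponent.

We have not optimized the constants. For $\varepsilon$ between $\gamma^{1/4}/4$ and $40\gamma^{1/4}$, our results show only that the worst-case depth lies between logarithmic and polynomial in $n$. It would be interesting to know whether the transition occurs at a single value of $\varepsilon^4/\gamma$ as $\gamma\to0$. Our bounds also match only in the worst case over hypothesis classes. For binary parameters, we do not know whether the exponent $\varepsilon^4N$ of Theorem 2.1 has the right order.
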